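\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bvdo}{\mathrm{BV}_{\diamond,1}}
\newcommand{\per}{\operatorname{Per}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gs}{\geqslant}
\newcommand{\ls}{\leqslant}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}

\title{Critical yield numbers of settling particles from two Cheeger-type
problems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

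\begin{document}
\maketitle

\begin{abstract}
We consider the total variation problem that determines when a Bingham fluid
can hold a heavy particle at rest, in anti-plane flow with zero net flux.
Frigaard, Iglesias, Mercier, P\"oschl and Scherzer showed that it is solved by
first finding a Cheeger set of the fluid region, and then minimizing perimeter
plus a multiple of area around the particle. We give a proof of a few lines,
based on the coarea formula and the triangle inequality. The Cheeger constant
serves as a multiplier for the flux constraint, and the resulting lower bound is
attained by a function that is admissible whether or not the two sets overlap.
The case of equality then shows that they do not overlap, and also
characterizes all minimizers. Finally, two radial examples show that the
conditions imposed on the second set are needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

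The materials described by Bingham \cite{Bin16} in 1916 deform only where the
stress exceeds a threshold. A dense particle immersed in such a material
therefore need not sink. It stays in place once the ratio of yield stress to
buoyancy stress reaches a value $Y_c$, the \emph{critical yield number}, which
depends on the shapes of the particle and of the container.

That thresholds of this kind can be computed geometrically was discovered by
Mosolov \& Miasnikov \cite{MosMia65}. For flow along a duct they were led to
minimize the quotient of perimeter by area among subsets of the cross-section,
now known as the Cheeger problem; see \cite{Par11,Leo15} for surveys. Frigaard,
Iglesias, Mercier, P\"oschl \& Scherzer \cite{FIMPS} treated a duct containing
rigid particles. Here two sets have to be found, one descending with the
particles and one carrying the return flow. Their main result
\cite[Thm.~4.10]{FIMPS} says that the two sets can be computed one after the
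other, and that together they define an optimal velocity profile with at most
three values.

The proof in \cite{FIMPS} starts from an abstract minimizer of the total
variation. Its negative and positive parts are flattened in turn (Prop.~4.2 and
Thm.~4.3 there), which leads to an optimal pair of sets (Props.~4.4 and~4.5).
This pair is then compared with the proposed one. As the two pairs come with
possibly different Cheeger constants, the comparison takes two disjointness
arguments, based on a perimeter inequality for set differences, and an inclusion
argument, based on submodularity of the perimeter.

Later, Iglesias, Mercier \& Scherzer \cite{IMS} allowed the particles to have
different velocities. They obtained three-valued minimizers by a reduction to
finite range followed by linear programming, and for the two-step description in
the case of equal velocities they refer to \cite{FIMPS}. Three-dimensional flows
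are considered in \cite{IMCF}. The representer theorems of \cite{Boy19,BreCar20}
also produce piecewise constant minimizers of total variation problems, but do
not identify the sets involved.

In this paper we prove the theorem of \cite{FIMPS} by direct verification, with
no abstract minimizer, no second pair of sets and neither of the two perimeter
inequalities. Slicing by the coarea formula, on which we rely, is standard for
Cheeger sets \cite{Par11} and in image processing
\cite{ChaEseNik06,ChaCasCreNov10}. It is used throughout
\cite[Sec.~4]{FIMPS}, and our lower bound combines the estimate of the negative
part made there for convex particles (Prop.~4.1) with the slicing of the
positive part in Thm.~4.3. What we add is that this bound holds for every
competitor and every geometry, and that it is attained by the proposed solution
\emph{before} the two sets are known to be disjoint. Disjointness can then be
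read off from one level set.

\subsection{Summary and outline}
First, Section \ref{sec:model} recalls the origin of the problem. In Section
\ref{sec:exchange} we state it precisely, together with the two set problems and
the textbook facts that we use.\\
Section \ref{sec:pwc} contains the proof, which consists of Proposition
\ref{prop:bound} and Theorem \ref{thm:main}. We then deduce a description of all
minimizers.\\
Finally, Section \ref{sec:examples} tests the hypotheses on two examples. As in
\cite{FIMPS}, the flow is anti-plane and all particles share one velocity.

\section{Modelling}
\label{sec:model}

This section is motivation only; details are in \cite[Secs.~2--3]{FIMPS}. A
vertical duct has cross-section $\Omega\subset\R^2$, of which the solid occupies
$\Omega_s$ and the fluid $\Omega_f:=\Omega\setminus\Omega_s$. In dimensionless
variables, the steady downward velocity at yield number $Y$ minimizes
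\[
\frac12\int_\Omega|\nabla w|^2+Y\int_\Omega|\nabla w|-\int_{\Omega_s}w
\]
among the $w\in H^1_0(\Omega)$ that are constant on $\Omega_s$ and have zero
flux, $\int_\Omega w=0$. The minimizer vanishes exactly when $Y$ is at least the
supremum of $\int_{\Omega_s}w\big/\int_\Omega|\nabla w|$ over this class.
Normalizing the particle velocity to $1$ and admitting discontinuous profiles
gives problem \eqref{eq:problem} below.

\section{Exchange Flow Problem}
\label{sec:exchange}

\subsection{Total variation and the critical yield number}
All sets are Lebesgue measurable, and relations between sets or functions,
including disjointness, are understood up to null sets. We write
$TV(v)=|Dv|(\R^2)$, which is a seminorm on $BV(\R^2)$, and $\per E=TV(1_E)$.
The area of $E$ is $|E|$. The problem is to minimize $TV$ over
\begin{equation}\label{eq:problem}
\bvdo:=\Big\{v\in BV(\R^2):\ \int v=0,\ \ v=1\text{ on }\Omega_s,\ \
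v=0\text{ on }\R^2\setminus\Omega\Big\},
\end{equation}
and in this formulation $Y_c=|\Omega_s|/\inf_{\bvdo}TV$. Its geometric
counterpart is to minimize
\[
\Scal(E_1,E_-):=\per E_1+\frac{|E_1|}{|E_-|}\per E_-
\]
over the class $M$ of pairs of sets of finite perimeter with
\[
\Omega_s\subset E_1\subset\Omega,\qquad E_-\subset\Omega\setminus E_1,
\qquad |E_-|>0.
\]

\begin{ass}\label{ass:basic}
The sets $\Omega_s\subset\Omega$ are bounded, $|\Omega_s|>0$, and
$M\neq\emptyset$.
\end{ass}

We assume no regularity, convexity or connectedness. The last condition only
excludes an empty problem: if $v\in\bvdo$, then $(\{v>t\},\{v<-t\})\in M$ for
almost every small $t>0$, by \eqref{eq:coarea} below.

For $v\in BV(\R^2)$, the coarea formula \cite[Thm.~3.40]{AFP} and Fubini's
theorem give
\begin{align}
TV(v)&=\int_0^\infty\big(\per\{v>t\}+\per\{v<-t\}\big)\dd t,
\label{eq:coarea}\\
\int v&=\int_0^\infty\big(|\{v>t\}|-|\{v<-t\}|\big)\dd t.
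\label{eq:layer}
\end{align}
To see that the sets named in the theorem exist, we use three further standard
facts \cite[Prop.~12.15, Thms.~12.26 and~14.1]{Mag12}. The perimeter is lower
semicontinuous under $L^1$ convergence. A sequence of subsets of $\Omega$ with
bounded perimeters has an $L^1$-convergent subsequence. Bounded sets satisfy the
isoperimetric inequality $4\pi|E|\ls(\per E)^2$.

\subsection{Two Cheeger-type problems}

\begin{definition}[see \cite{FIMPS}]\label{def:problems}
The two consecutive problems are the following.
\begin{enumerate}
\item Find the \emph{Cheeger constant} of the fluid region,
\begin{equation}\label{eq:first}
\lambda_c:=\inf\Big\{\frac{\per F}{|F|}:\ F\subset\Omega_f,\ |F|>0\Big\}.
\end{equation}
A set attaining it is a \emph{Cheeger set} of $\Omega_f$.
\item With $\Tcal(E):=\per E+\lambda_c|E|$, find
\begin{equation}\label{eq:second}
m:=\inf\{\Tcal(E):\ \Omega_s\subset E\subset\Omega\}.
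\end{equation}
A solution of \eqref{eq:second} is \emph{minimal} if it contains no other
solution.
\end{enumerate}
\end{definition}

Both infima are finite by Assumption \ref{ass:basic}, and the usual direct
method shows that they are attained.

\begin{lem}\label{lem:exist}
There exist a Cheeger set of $\Omega_f$ of greatest area and a minimal solution
of \eqref{eq:second}. Moreover, $\lambda_c>0$.
\end{lem}

\begin{proof}
Minimizing sequences for either problem have bounded perimeters. The
isoperimetric inequality gives $\per F/|F|\gs\sqrt{4\pi/|F|}$, so
$\lambda_c\gs\sqrt{4\pi/|\Omega|}$, and areas stay away from zero along
minimizing sequences for \eqref{eq:first}. By compactness and lower
semicontinuity, every minimizing sequence for either problem thus has a
subsequence converging to a solution. Apply this once more to Cheeger sets whose
areas tend to the supremum of such areas, and to solutions of \eqref{eq:second}
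whose areas tend to the infimum. A solution of least area is minimal.
\end{proof}

\section{Piecewise constant minimizers}
\label{sec:pwc}

The proof has two steps.
\begin{itemize}
\item We add $\lambda_c$ times the flux to the total variation, which shows that
$TV\gs m$ on $\bvdo$ (Proposition \ref{prop:bound}).
\item We insert the function built from the two set problems, and find that
equality holds (Theorem \ref{thm:main}).
\end{itemize}

\subsection{A lower bound}

\begin{prop}\label{prop:bound}
Every $v\in\bvdo$ satisfies $TV(v)\gs m$. If equality holds, then $\{v>t\}$
solves \eqref{eq:second} for almost every $t\in(0,1)$.
\end{prop}

\begin{proof}
Since $\int v=0$, adding $\lambda_c$ times \eqref{eq:layer} to \eqref{eq:coarea}
gives
\begin{equation}\label{eq:identity}
TV(v)=\int_0^\infty\Tcal(\{v>t\})\dd t
+\int_0^\infty\big(\per\{v<-t\}-\lambda_c|\{v<-t\}|\big)\dd t.
\end{equation}
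Both integrands are nonnegative, the second because $\{v<-t\}\subset\Omega_f$.
For $0<t<1$ the first is at least $m$, because
$\Omega_s\subset\{v>t\}\subset\Omega$. Both claims follow.
\end{proof}

\subsection{The three-valued minimizer}

\begin{thm}[{cf.\ \cite[Thm.~4.10]{FIMPS}}]\label{thm:main}
Let $\Omega_c$ be any Cheeger set of $\Omega_f$, for instance the maximal one,
and let $\Omega_{1c}$ be a minimal solution of \eqref{eq:second}. Then these
sets are disjoint, the pair $(\Omega_{1c},\Omega_c)$ minimizes $\Scal$ over $M$,
and
\[
u_c:=1_{\Omega_{1c}}-\alpha1_{\Omega_c},\qquad
\alpha:=\frac{|\Omega_{1c}|}{|\Omega_c|},
\]
minimizes $TV$ over $\bvdo$. Both minima equal $m$, so that
\[
Y_c=\frac{|\Omega_s|}{\per\Omega_{1c}+\lambda_c|\Omega_{1c}|}.
\]
\end{thm}

\begin{proof}
The function $u_c$ has integral zero and vanishes outside $\Omega$. It equals
$1$ on $\Omega_s$, because $\Omega_s\subset\Omega_{1c}\setminus\Omega_c$. Hence
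$u_c\in\bvdo$, whether or not the two sets overlap. By the triangle inequality,
\[
TV(u_c)\ls\per\Omega_{1c}+\alpha\per\Omega_c
=\per\Omega_{1c}+\lambda_c|\Omega_{1c}|=m.
\]
By Proposition \ref{prop:bound}, $u_c$ is a minimizer and $TV(u_c)=m$.

For $\max\{0,1-\alpha\}<t<1$ we have $\{u_c>t\}=\Omega_{1c}\setminus\Omega_c$.
By the equality case of Proposition \ref{prop:bound}, this set solves
\eqref{eq:second}. As $\Omega_{1c}$ is minimal,
$\Omega_{1c}\cap\Omega_c=\emptyset$, and so $(\Omega_{1c},\Omega_c)\in M$.

Finally, every $(E_1,E_-)\in M$ has $E_-\subset\Omega_f$, whence
\[
\Scal(E_1,E_-)\gs\Tcal(E_1)\gs m=\Scal(\Omega_{1c},\Omega_c).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:wall}
In \cite{FIMPS} the second problem is displayed with the constraint
$E\supset\Omega_s$ alone, while $\Omega_{1c}\subset\Omega$ is required through
the class $M$. If a minimal solution of the problem so displayed lies in
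$\Omega$, then it is also a minimal solution of \eqref{eq:second}, and Theorem
\ref{thm:main} applies to it. This always happens for convex $\Omega$, since
intersecting with a convex set increases neither area nor perimeter. If it does
not lie in $\Omega$, the pair is not in $M$. Example \ref{ex:wall} shows that
this can occur, which is why we have written out the constraint $E\subset\Omega$.
\end{remark}

\subsection{Level sets of general minimizers}

The main theorem is now proved. The same identity \eqref{eq:identity} also
describes the minimizers that are not three-valued.

\begin{cor}\label{cor:all}
A function $v\in\bvdo$ minimizes $TV$ if and only if
\begin{enumerate}[i)]
\item $v\ls1$,
\item $\{v>t\}$ solves \eqref{eq:second} for every $0\ls t<1$, and
\item $\{v<-t\}$ is null or a Cheeger set of $\Omega_f$ for every $t\gs0$.
\end{enumerate}
\end{cor}

\begin{proof}
In \eqref{eq:identity} we have $TV(v)=m$ exactly when, almost everywhere, the
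first integrand equals $0$ on $(1,\infty)$ and $m$ on $(0,1)$, and the second
vanishes. Since $\lambda_c>0$, this amounts to i), together with ii) and iii)
for almost every $t$. For any remaining $t$, choose good levels
$t_n\downarrow t$. Then $\{v>t_n\}$ and $\{v<-t_n\}$ increase to $\{v>t\}$ and
$\{v<-t\}$, and lower semicontinuity of the perimeter gives ii) and iii) at $t$.
\end{proof}

Write $u_{E,C}:=1_E-\frac{|E|}{|C|}1_C$. The first paragraph of the proof of
Theorem \ref{thm:main} does not use minimality, so $u_{E,C}$ minimizes $TV$ for
\emph{every} solution $E$ of \eqref{eq:second} and \emph{every} Cheeger set $C$
of $\Omega_f$. We use this to recover two accompanying statements of
\cite{FIMPS}.

\begin{remark}\label{rem:thm43}
In \cite[Thm.~4.3]{FIMPS} one starts from a minimizer $v$ and a Cheeger set
$\Omega_-$ of the region $\Omega\setminus\{v>0\}$ left free by its positive
part. This region lies in $\Omega_f$ and contains $\{v<0\}$, which is not null
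and hence is a Cheeger set of $\Omega_f$ by iii). Therefore
$\per\Omega_-/|\Omega_-|=\lambda_c$. By ii), each set $\{v>t\}$, $0\ls t<1$,
minimizes $\Tcal$ over $\Omega_s\subset E\subset\Omega\setminus\Omega_-$, with
value $m$. Any minimizer $\Omega_1$ of this restricted problem thus solves
\eqref{eq:second}, and $u_{\Omega_1,\Omega_-}$ minimizes $TV$. These are the
assertions of that theorem.
\end{remark}

\begin{remark}\label{rem:extremal}
One may speak of \emph{the} minimal solution and \emph{the} maximal Cheeger set.
This is well known and was not needed above, but it follows by the usual
averaging argument, since the mean of two minimizers of $TV$ is a minimizer. Let
$E$ solve \eqref{eq:second} and let $C,C'$ be Cheeger sets of $\Omega_f$. The
mean of $u_{\Omega_{1c},C}$ and $u_{E,C}$ has superlevel set $\Omega_{1c}\cap E$
at levels just below $1$. By ii) and minimality, $\Omega_{1c}\subset E$. The
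mean of $u_{\Omega_{1c},C}$ and $u_{\Omega_{1c},C'}$ is negative exactly on
$C\cup C'$, which is a Cheeger set by iii). So a Cheeger set of greatest area
contains all the others.
\end{remark}

\section{Application examples}
\label{sec:examples}

We conclude by showing that neither the minimality of $\Omega_{1c}$ nor the
constraint $E\subset\Omega$ can be dropped from Theorem \ref{thm:main}. Let
$B_r$ be the open disc of radius $r$ about the origin. If $\zeta$ is Lipschitz,
$\zeta(0)=0$ and $|\zeta|\ls1$, then the field $z(x)=\zeta(r)x/r$, $r=|x|$,
satisfies
\begin{equation}\label{eq:field}
\div z=\zeta'+\frac{\zeta}{r},\qquad
\int_E\div z\ls\per E\quad\text{for bounded }E,
\end{equation}
as one sees by cutting off and mollifying $z$ and integrating by parts.

\begin{example}[A hollow particle]\label{ex:hollow}
Let $\Omega=B_5$ and $\Omega_s=B_4\setminus B_2$. Take $\zeta$ piecewise linear
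with values $0,1,0,1$ at $r=0,2,4,5$, and constant afterwards. Then $\div z\gs1$
on $\Omega_f$, so $\lambda_c\gs1$ by \eqref{eq:field}. Hence $\lambda_c=1$ and
$B_2$ is a Cheeger set.

Next take $\zeta=-r/2$ on $[0,2]$, $\zeta=r-3$ on $[2,4]$ and $\zeta=4/r$
afterwards. Then $1+\div z\gs0$ outside $\Omega_s$, so for
$\Omega_s\subset E\subset\Omega$,
\[
\Tcal(E)\gs\int_E(1+\div z)\gs\int_{\Omega_s}(1+\div z)=24\pi
=\Tcal(\Omega_s)=\Tcal(B_4).
\]
Thus $\Omega_{1c}=\Omega_s$ and $Y_c=1/2$. The disc $B_4$ is a second,
non-minimal solution of \eqref{eq:second}, and it contains the Cheeger set
$B_2$. The pair $(B_4,B_2)$ is not in $M$, although $u_{B_4,B_2}$ still
minimizes $TV$.
\end{example}

\begin{example}[Influence of an inner wall]\label{ex:wall}
Let $\Omega=\{1<|x|<7\}$ and $\Omega_s=\{2<|x|<3\}$. Testing \eqref{eq:first}
with $B_7\setminus B_3$ gives $\lambda_c\ls1/2$. Let $E$ have finite perimeter,
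with $\Omega_s\subset E\subset\Omega$, and put $H:=B_2\setminus E$. Since
$B_1\subset H\subset B_2$, the isoperimetric inequality gives
$\per H\gs\sqrt{4\pi|H|}\gs|H|>0$. The measure $D1_H$ is supported in
$\overline{B_2}$, whereas $D1_{E\cup H}$ vanishes on $B_3$. Therefore
$\per E=\per(E\cup H)+\per H$, and
\[
\Tcal(E\cup H)=\Tcal(E)-\per H+\lambda_c|H|\ls\Tcal(E)-\tfrac12|H|<\Tcal(E).
\]
So no minimizer of $\Tcal$ under the sole constraint $E\supset\Omega_s$ lies in
$\Omega$. With the constraint as in \eqref{eq:second}, Theorem \ref{thm:main}
applies to this geometry as to any other.
\end{example}

\end{document}
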